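# A short derivation of the efficient influence functions for stochastic interventional (in)direct effects

Claude

*Autonomous unpublished manuscript*

## Abstract

Derivations of efficient influence functions for mediation parameters usually meet one of two obstacles: (i) treating the data as discrete yields only a candidate, which must then be verified, and (ii) differentiating along general submodels yields one term per likelihood factor, each needing its own argument. We give a proof, avoiding both, of the efficient influence function theorem of Hejazi, Rudolph, van der Laan and Díaz for stochastic interventional (in)direct effects. Apart from the intervention, the density defining each parameter is a product of integer powers of marginal densities. Its contribution to the influence function is therefore a signed sum of conditional expectations of one weighted outcome, with the exponents as coefficients. The proof covers discrete and continuous variables and general stochastic interventions, with no bound on the outcome or the weights. One further identity gives the exposure component for both modified treatment policies and exponential tilts.

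## 1 Introduction

An exposure often affects a variable that goes on to confound the relation between a mediator and the outcome. Interventional (in)direct effects (VanderWeele et al., 2014) remain identifiable in this situation. Stochastic interventions (Díaz and van der Laan, 2012; Haneuse and Rotnitzky, 2013; Kennedy, 2019) address a different need, by defining effects for exposures of any type. Extending Díaz and Hejazi (2020), Hejazi et al. (2020) combined the two ideas. Their central result, Theorem 2 of that paper, gives the efficient influence functions (EIFs) of the resulting parameters. Their efficiency bounds and both of their estimators are built from it.

Their proof takes the data to be discrete and applies the delta method to the nonparametric maximum likelihood estimator. The algebra is omitted on account of its length, and the passage to continuous data is left as a further check. Point-mass contamination (Hines et al., 2022) and derivative rules (Kennedy, 2022, Section 3.4) shorten the algebra, as does the recursion that Balkus et al. (2026) obtain by contamination. For continuous data, however, such calculations produce a candidate that still requires verification. The chain rule of Luedtke (2024) needs no such check, but it rests on differentiability theorems for Hilbert-valued maps. Liu et al. (2024) give von Mises expansions for related mediation parameters, with efficiency stated for data augmented by a copy of the intermediate confounder.

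Closer to our approach is the practice of projecting an inverse probability weighted outcome onto tangent spaces (van der Laan and Robins, 2003). In that tradition, Bhattacharya et al. (2022) express influence functions in hidden variable models through differences of conditional expectations of weighted quantities. We also use two classical facts: the score of a marginal is a conditional expectation of the joint score, and conditional expectation is self-adjoint (Bickel et al., 1993). Differentiating a mean through a likelihood ratio is likewise standard (Glynn, 1990). We separate out the contribution of the intervention as do Kennedy (2019) and Díaz and Hejazi (2020).

Here we use these ingredients to give a complete, elementary proof of Theorem 2 of Hejazi et al. (2020), together with their Lemmas 1–3, which specify its exposure component. The simplification comes from writing each parameter in terms of *marginal* densities and differentiating before any variable is integrated out. All factors then behave alike, and one calculation serves both parameters.

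## 2 Mediation analysis under stochastic interventions

The observed data $O=(W,A,L,Z,Y)$ consist of covariates, exposure, intermediate confounder, mediators and outcome. Their law $P$ belongs to the nonparametric model of all densities $p$ with respect to a product $\nu$ of $\sigma$-finite measures. The factor of $\nu$ for $A$ is $\kappa$. For a subvector $X$ of $O$, we write $p(x)$ for its marginal density. The exposure mechanism is $g(a\mid w)$, and $m(z,l,a,w)=E(Y\mid z,l,a,w)$. Expectations are taken under $P$, and identities between functions hold almost everywhere.

### 2.1 Stochastic Interventions

A stochastic intervention is a rule that turns $g$ into another conditional density $g_\delta$ with respect to $\kappa$. For a *modified treatment policy*, $g_\delta$ is the conditional density of $d(A,W)$ given $W$, where $d$ is a known map. For an *exponential tilt*, $g_\delta(a\mid w)\propto e^{\delta a}g(a\mid w)$. We write $g_0=g$.

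### 2.2 Identification

Define the densities

$$
\begin{aligned}
p_1^*(o)&=p(y\mid z,l,a,w)\,p(l\mid a,w)\,p(z\mid a,w)\,g_\delta(a\mid w)\,p(w),\\
p_2^*(o)&=p(y\mid z,l,a,w)\,p(l\mid a,w)\,p(z\mid w)\,g_\delta(a\mid w)\,p(w),
\end{aligned}\tag{1}
$$

and the parameters $\theta_{j,\delta}=\int y\,p_j^*\,d\nu$ for $j=1,2$. Hejazi et al. (2020, Theorem 1) identify the direct effect with $\theta_{1,0}-\theta_{2,\delta}$ and the indirect effect with $\theta_{2,\delta}-\theta_{1,\delta}$, in the absence of unmeasured confounding. We use that result only for interpretation. The proofs need only their two support conditions and the existence of the mean.

**A1** (Common support). $g_\delta(a\mid w)=0$ whenever $g(a\mid w)=0$.

**A2** (Mediator positivity). $p(z\mid l,a,w)>0$ whenever $p(l,a,w)>0$ and $p(z\mid w)>0$.

**A3** (Integrability). $\int|y|\,p_j^*\,d\nu<\infty$.

Under A1 and A2, $p_j^*$ vanishes wherever $p$ does. Writing $r=g_\delta/g$, we therefore have $p_j^*=H^jp$, where

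$$
H^1=r\,\frac{p(z\mid a,w)}{p(z\mid l,a,w)},\qquad H^2=r\,\frac{p(z\mid w)}{p(z\mid l,a,w)}.
$$

Thus $\theta_{j,\delta}=E(T)$ for the weighted outcome $T=H^jY$, whose index $j$ we suppress.

## 3 Optimality theory for the direct and indirect effects

We use the standard paths for a nonparametric model,

$$
p_t=(1+th)\,p,\qquad h\text{ bounded},\quad E(h)=0.\tag{2}
$$

The EIF of a parameter $\theta$ is the function $f$, with mean zero and finite variance, such that $\frac{d}{dt}\theta(P_t)\big|_{t=0}=E(hf)$ on every such path (van der Vaart, 1998, Section 25.3). These equations determine $f$ even among integrable mean-zero functions: test the difference of two solutions against its centered sign. A larger family of paths therefore cannot lead to a different EIF. If the model is restricted to continuous densities, one uses bounded continuous $h$. These are dense among scores and also determine $f$, so nothing below changes.

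The result involves the following partial averages of $m$:

$$
\begin{aligned}
u(z,a,w)&=\int m\,dP(l\mid a,w),&\bar u(a,w)&=\int u\,dP(z\mid a,w),\\
v(l,a,w)&=\int m\,dP(z\mid a,w),&\bar v(a,w)&=\int v\,dP(l\mid a,w),\\
s(l,a,w)&=\int m\,dP(z\mid w),&\bar s(a,w)&=\int s\,dP(l\mid a,w).
\end{aligned}\tag{3}
$$

By Fubini's theorem, $\bar u=\bar v$ and $\bar s=\int u\,dP(z\mid w)$. The last function is called $q$ by Hejazi et al. (2020). Put $\mu_1=\bar u$ and $\mu_2=\bar s$.

For a general intervention, their theorem leaves one term implicit. This is the efficient score $S^{j,A}$ for the exposure mechanism, obtained by letting only $g_\delta$ vary. To make this precise, let $g_{\delta,t}$ be the intervention computed from $P_t$. Let $T_t$ be $T$ with $g_{\delta,t}$ in place of $g_\delta$ and every other factor unchanged, so that

$$
E(T_t)=E\int\mu_j(a,W)\,g_{\delta,t}(a\mid W)\,d\kappa(a).\tag{4}
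$$

**A4** (Existence of the exposure score). There is an integrable $S^{j,A}(a,w)$ with $E(S^{j,A}\mid W)=0$ such that, along every path (2), A1 continues to hold and

$$
\frac{d}{dt}E(T_t)\Big|_{t=0}=E(hS^{j,A}),\qquad \lim_{t\to0}E|T_t-T|=0.
$$

The first equation defines $S^{j,A}$, and the second says that the intervention varies continuously. When $g_\delta$ does not depend on $P$, A4 holds with $S^{j,A}=0$. Lemma 1 proves A4 for both classes of interventions treated by Hejazi et al. (2020). Section S3 shows that A3 is implicit in their statement, and that the statement fails for arbitrary rules if continuity is dropped.

**Theorem 1** (Efficient influence functions; Hejazi et al., 2020, Theorem 2). *Fix $j\in\{1,2\}$ and assume A1–A4. Let $D^j_\delta=S^j+S^{j,A}$, where*

$$
\begin{aligned}
S^1(o)&=H^1(y-m)+r\,(v-\bar v+u-\bar u)+\int\bar u(a',w)\,g_\delta(a'\mid w)\,d\kappa(a'),\\
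S^2(o)&=H^2(y-m)+r\,(s-\bar s)+\int u(z,a',w)\,g_\delta(a'\mid w)\,d\kappa(a').
\end{aligned}
$$

*If $D^j_\delta$ has finite variance, the EIF of $\theta_{j,\delta}$ is $D^j_\delta-\theta_{j,\delta}$. Otherwise $\theta_{j,\delta}$ has no EIF.*

A tilt reweights the exposure, while a modified treatment policy transforms it. Allowing both operations gives a single formula for the exposure score.

**Lemma 1** (Reweighting and transforming the exposure). *Let $d(a,w)$ and $\omega_0(a,w)\ge0$ be known measurable functions with $0<E(\omega_0\mid W)<\infty$, and put $\omega=\omega_0/E(\omega_0\mid W)$. Suppose that $g_\delta$ is the conditional density of $d(A',W)$, where $A'$ has conditional density $\omega g$ given $W$. Then A1–A3 imply A4, with*

$$
S^{j,A}(a,w)=\omega(a,w)\{\mu_j(d(a,w),w)-\bar\mu_j(w)\},\qquad \bar\mu_j=\int\mu_j\,g_\delta\,d\kappa.\tag{5}
$$

Lemmas 1–3 of Hejazi et al. (2020) are special cases. For a modified treatment policy, $\omega=1$ gives

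$$
S^{j,A}=\mu_j(d(a,w),w)-\int\mu_j(d(a',w),w)\,g(a'\mid w)\,d\kappa(a').
$$

Their assumption that $d$ is piecewise smoothly invertible is not needed once the density $g_\delta$ exists. For an exponential tilt, take $d(a,w)=a$ and $\omega_0=e^{\delta a}$. Then $\omega=r$ and

$$
S^{j,A}=r\,(\mu_j-\bar\mu_j).
$$

If, in addition, $A$ is binary, write $\pi=g(1\mid w)$ and $N=e^\delta\pi+1-\pi$. Substituting $r=e^{\delta a}/N$ and $g_\delta(1\mid w)=e^\delta\pi/N$ gives the score for incremental propensity score interventions,

$$
S^{j,A}=\frac{e^\delta\{\mu_j(1,w)-\mu_j(0,w)\}(a-\pi)}{N^2}.
$$

By linearity, the efficiency bounds for the direct and indirect effects are $\operatorname{Var}(D^1_0-D^2_\delta)$ and $\operatorname{Var}(D^2_\delta-D^1_\delta)$. The Supplementary Materials below contain the proofs.

## 4 Discussion

The proof shows that the expressions in Theorem 1 are

$$
\begin{aligned}
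S^1={}&T-E(T\mid Z,L,A,W)+E(T\mid L,A,W)+E(T\mid Z,A,W)-2E(T\mid A,W)+E(T\mid W),\\
S^2={}&T-E(T\mid Z,L,A,W)+E(T\mid L,A,W)+E(T\mid Z,W)-E(T\mid A,W).
\end{aligned}
$$

Both can be read directly from (1). A conventional score calculation treats the factors for $Y$, $L$, $Z$ and $W$ separately for each parameter, and brings each of the eight terms into inner product form by its own reweighting or centering. We change measure once and apply self-adjointness once. No candidate has to be guessed or verified, and no tangent space has to be decomposed. The interchange of derivative and integral follows from a uniform expansion.

Our subject has been the influence functions themselves. The limit theorems of Hejazi et al. (2020) for particular estimators also depend on conditions on the nuisance estimates, and we have not revisited them.

## Supplementary Materials

### S1 Efficient influence functions (Theorem 1)

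*Proof.* Write each conditional density of $P$ in (1) as a ratio of marginals. On $\{p>0\}$,

$$
p_1^*=g_\delta\,\frac{p(o)\,p(l,a,w)\,p(z,a,w)\,p(w)}{p(z,l,a,w)\,p(a,w)^2},\qquad
p_2^*=g_\delta\,\frac{p(o)\,p(l,a,w)\,p(z,w)}{p(z,l,a,w)\,p(a,w)}.
$$

Both have the form $g_\delta\prod_Xp(x)^{c_X}$, with integer exponents satisfying $\sum_Xc_X=1$.

Integrating (2) over the coordinates outside $X$ gives $p_t(x)=p(x)\{1+tE(h\mid X=x)\}$. For small $t$, the marginals keep their supports, so A2 holds at $P_t$. By A4, so does A1. Hence

$$
\begin{aligned}
\theta_{j,\delta}(P_t)&=E\Big[T_t\prod_X\{1+tE(h\mid X)\}^{c_X}\Big]\\
&=E(T_t)+t\sum_Xc_X\,E\{T_t\,E(h\mid X)\}+O(t^2)\,E|T_t|,
\end{aligned}
$$

where the expansion of the product is uniform because $h$ is bounded. Subtract $E(T)$, divide by $t$, and let $t\to0$ using A4. Since $E\{T\,E(h\mid X)\}=E\{h\,E(T\mid X)\}$, we obtain

$$
\frac{d}{dt}\theta_{j,\delta}(P_t)\Big|_{t=0}=E\Big[h\Big\{S^{j,A}+\sum_Xc_X\,E(T\mid X)\Big\}\Big].\tag{6}
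$$

The function in braces is integrable, with mean $\sum_Xc_XE(T)=\theta_{j,\delta}$. After centering, it is therefore the EIF if its variance is finite. Otherwise, by the uniqueness noted after (2), there is no EIF.

It remains to express the sum in the notation (3). Because $Tp=y\,p_j^*$, we obtain $E(T\mid X=x)$ by integrating $y\,p_j^*$ over the coordinates outside $X$ and dividing by $p(x)$. Integration over $y$ leaves

$$
m\;p(l\mid a,w)\,p(z\mid a,w)\,g_\delta\,p(w)\quad(j=1),\qquad
m\;p(l\mid a,w)\,p(z\mid w)\,g_\delta\,p(w)\quad(j=2).
$$

The further integrals over $l$ and $z$ are exactly those in (3). Using $g_\delta\,p(w)=r\,p(a,w)$, we read off the following table.

| $X$ | $c_X$ for $j=1$ | $E(T\mid X)$ for $j=1$ | $c_X$ for $j=2$ | $E(T\mid X)$ for $j=2$ |
|---|---|---|---|---|
| $O$ | $1$ | $H^1y$ | $1$ | $H^2y$ |
| $(Z,L,A,W)$ | $-1$ | $H^1m$ | $-1$ | $H^2m$ |
| $(L,A,W)$ | $1$ | $rv$ | $1$ | $rs$ |
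| $(Z,A,W)$ | $1$ | $ru$ | $0$ | |
| $(A,W)$ | $-2$ | $r\bar v=r\bar u$ | $-1$ | $r\bar s$ |
| $(Z,W)$ | $0$ | | $1$ | $\int u\,g_\delta\,d\kappa$ |
| $W$ | $1$ | $\int\bar u\,g_\delta\,d\kappa$ | $0$ | |

Summing gives $\sum_Xc_XE(T\mid X)=S^j$. ∎

### S2 Proof of Lemma 1

*Proof.* Let $G_t(\cdot\mid W)$ be the post-intervention law of the exposure under $P_t$. By its definition, for every nonnegative or integrable $f$,

$$
\int f(a,W)\,dG_t(a\mid W)=\frac{E\{(1+th)\,\omega\,f(d(A,W),W)\mid W\}}{1+tE(h\omega\mid W)}.\tag{7}
$$

Let $\epsilon=|t|\sup|h|<1$. Both $1+th$ and the denominator lie in $[1-\epsilon,1+\epsilon]$. Taking indicators for $f$ shows that $G_t$ has a density satisfying

$$
\frac{1-\epsilon}{1+\epsilon}\,g_\delta\le g_{\delta,t}\le\frac{1+\epsilon}{1-\epsilon}\,g_\delta.
$$

Thus A1 persists, and $E|T_t-T|\le 2\epsilon(1-\epsilon)^{-1}E|T|\to0$.

Now take $f=\mu_j-\bar\mu_j$, which is integrable because $E\int|\mu_j|\,g_\delta\,d\kappa\le E|T|$. The numerator in (7) becomes $E\{(1+th)S^{j,A}\mid W\}$, with $S^{j,A}$ as in (5). Setting $t=0$ gives $E(S^{j,A}\mid W)=0$. By (4),

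$$
E(T_t)-E(T)=E\left\{\frac{t\,E(hS^{j,A}\mid W)}{1+tE(h\omega\mid W)}\right\}=t\,E(hS^{j,A})+O(t^2).\qquad∎
$$

### S3 Additional remarks on the assumptions

These remarks are not used in the proofs.

*Integrability.* Hejazi et al. (2020) define $\theta_{j,\delta}$ as an integral equal to $E(H^jm)$, and their theorem presupposes that $D^j_\delta$ has finite variance. In that case

$$
H^j(Y-m)=D^j_\delta-E(D^j_\delta\mid Z,L,A,W)
$$

is integrable. Adding the integrable variable $H^jm$ gives A3.

*Continuity.* Let $W$, $L$ and $Z$ be constant, and let $A$ and $Y$ be independent Bernoulli$(1/2)$ variables. Consider the rule that assigns everyone the more common exposure, choosing $1$ in a tie. Here $\mu_j=1/2$, so all of A1–A4 hold with $S^{j,A}=0$, except for the requirement $E|T_t-T|\to0$. Along the path with $h=2AY-(1-A)$, we have $P_t(A=1)=(1+t)/2$. The parameter then equals $1/2$ for $t<0$ and $(1+2t)/(2+2t)$ for $t\ge0$. It is not differentiable at zero, so no EIF exists.
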